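# Only Linear and Exponential Certainty Equivalent Constraints Have Compact High-Accuracy Formulations of Their Mixed-Integer Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far valid inequalities and lifted formulations can strengthen the constraint $w_0\ge v^{-1}(\sum_{j=1}^m p_jv(w_j))$ when each $w_j$ ranges over the grid $\{0,1/N,\dots,1\}$. The function $v$ is fixed and makes the constraint convex for all probability vectors $p$. We prove that the mixed-integer hull always has $\varepsilon$-accurate lifted formulations of size polynomial in $m$, $\log N$ and $\log(1/\varepsilon)$ if and only if $v$ is linear or exponential on $[0,1]$. For every other $v$, some instances with $\log N$ and $\log(1/\varepsilon)$ of order $m^2$ need $2^{\Omega(\sqrt m)}$ constraints, even if arbitrary convex constraints of bounded dimension are allowed. If such a $v$ is also $C^4$ and polynomial-time computable, linear optimization over the hull is NP-hard.

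**Keywords:** Mixed-integer nonlinear programming; certainty equivalent; valid inequalities; extended formulations; lower bounds

## 1 Introduction: Problem Formulation and Main Results

A certainty equivalent constraint has the form
$$w_0\ge M_p(w):=v^{-1}\Big(\sum_{j=1}^m p_jv(w_j)\Big),\tag{1}$$
where $w\in\mathbb R^m_+$ lists the scenario losses and $p$ is a positive probability vector. Throughout, the deutility function $v$ is fixed and *admissible*, meaning that

(i) $v$ is continuous and strictly increasing on $[0,\infty)$, with $v(0)=0$;

(ii) $M_p$ is convex on $\mathbb R^m_+$ for all $m$ and $p$.

Examples are $t^q$ with $q\ge1$, $(1+t)^2-1$, $\cosh t-1$ and $e^t-1$. We call $v$ *exponential* if it is a multiple of $e^{\theta t}-1$ with $\theta>0$.

Vinel and Krokhmal (2017) developed mixed-integer methods for (1). Their tower of variables splits it into $m-1$ three-dimensional convex constraints, which they strengthen by lifted nonlinear cuts and linear disjunctive cuts. We ask how close any such strengthening can come to the mixed-integer hull. We take the simplest integrality structure, in which the losses are separate bounded integer variables measured in a common unit:
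$$\mathcal H=\mathcal H(p,N):=\operatorname{conv}\big\{(w_0,w)\ \big|\ w\in\{0,\tfrac1N,\dots,1\}^m,\ w_0\ge M_p(w)\big\}.\tag{2}$$
Any other fixed range $[0,T]$ reduces to this one by rescaling $v$.

A set $R$ is an *$\varepsilon$-approximation* of $\mathcal H$ if $\mathcal H\subseteq R$ and $(w_0+\varepsilon,w)\in\mathcal H$ for all $(w_0,w)\in R$. A *$d$-formulation of size $s$* represents $R$ as the projection of a set defined by any number of linear equations and the constraints
$$L_i(w_0,w,u)\in\mathcal K_i,\qquad i=1,\dots,s.\tag{3}$$
Here $u$ is a vector of auxiliary variables, the maps $L_i$ are affine, and the $\mathcal K_i\subseteq\mathbb R^d$ are arbitrary convex sets. The case $d=3$ covers the tower of variables and both families of cuts. It also covers cuts built from other admissible deutility functions, and second-order, power and exponential cones.

Section 2 collects the facts about $v$ that we need. Section 3 proves the lower bound, and Section 4 treats the exponential case. Earlier work is reviewed at the start of those two sections. Arguments that adapt known techniques are in the appendix.

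Our main contribution is a dichotomy. If $v$ is neither linear nor exponential on $[0,1]$, then for suitable $p$ and all $N\ge2^{Cm^2}$, accuracy $2^{-Cm^2}N^{-2}$ requires size $2^{\Omega(\sqrt m)}$ for each fixed $d$ (Theorem 3.5). When $v$ is $C^2$ on $[0,1]$ and $v'(0)>0$, the tower without any cuts already has error $O(N^{-2})$, so polynomially many cuts cannot improve its exponent in general. If $v$ is linear or exponential, then $O(m^2\log^5(2mN/\varepsilon))$ linear inequalities achieve any accuracy $\varepsilon\in(0,1)$ (Theorem 4.3). The log-exponential model used in the experiments of Vinel and Krokhmal is therefore the only nonlinear member of the class with this property.

Implied constants may depend on $v$ and on nothing else.

## 2 Risk Tolerance and the Continuous Relaxation

Páles and Pasteczka (2020, Theorem 3.1) show that the equal-weight means generated by a continuous strictly increasing $v$ on an open interval are all convex if and only if $v$ is $C^2$, $v'>0$, and either $v''\equiv0$ or the *risk tolerance*
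$$r=v'/v''$$
is finite, positive and concave. In the second case $r$ is locally Lipschitz. On $(0,\infty)$ it is also nondecreasing, since it is positive and concave. It is constant on $(0,1)$ exactly when $v$ is exponential on $[0,1]$.

Suppose that $v$ is neither linear nor exponential on $[0,1]$. The right derivative $r'$ is monotone, hence differentiable almost everywhere, and it is positive on a subinterval of $(0,1)$. We can therefore fix $t\in(0,1)$ such that
$$r_1:=r'(t)>0,\qquad |r'(y)-r_1|=O(|y-t|)\quad\text{for }y\text{ near }t.\tag{4}$$
We write $r_0=r(t)$.

For nonlinear $v$ and positive $w$, differentiating $M=M_p$ gives
$$\lambda_j:=\partial_jM=\frac{p_jv'(w_j)}{v'(M)},\qquad \partial_i\partial_jM=\mathbf 1_{i=j}\frac{\lambda_j}{r(w_j)}-\frac{\lambda_i\lambda_j}{r(M)}.\tag{5}$$
On $[t/2,1]^m$, each entry of the Hessian is Lipschitz in the maximum norm, uniformly in $m$ and $p$.

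If $v$ is $C^2$ on $[0,1]$ and $v'(0)>0$, then (5) gives $\xi^\top\nabla^2M\,\xi=O(\|\xi\|_\infty^2)$ on the whole unit cube. Round $w$ randomly to a neighboring grid point $W$ with mean $w$. Then $\mathbb E M(W)\le M(w)+O(N^{-2})$. Thus (1) and the bounds on $w$ form an $O(N^{-2})$-approximation of $\mathcal H$.

We will use the following standard fact twice. Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. Indeed, a basis of maximum volume has this property by Cramer's rule.

## 3 A Lower Bound for Nonconstant Risk Tolerance

### 3.1 Existing Approaches

The function $M_p$ is submodular (see Wang and Yu, 2026). For $N=1$ the hull is therefore described by polymatroid inequalities, as in Atamtürk and Narayanan (2008). For general $N$ one can optimize over it with a number of function evaluations polynomial in $m$ and $N$ (see Bach, 2019). These results do not settle the dependence on $\log N$.

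For a power function, $M_p$ is linear along rays, and optimizing over $\mathcal H$ is close to finding a grid point near a given ray. Simultaneous Diophantine approximation problems of this kind are NP-hard (Lagarias, 1985), as is the related mixing set problem with unequal capacities (Eisenbrand and Rothvoss, 2009). For general $v$ there are no such rays. The nearly flat direction $(r(w_1),\dots,r(w_m))$ may stay close to a multiple of $\mathbf 1$, and tilting it creates curvature along it. Our construction tolerates this curvature.

Subset sum polytopes can have exponential extension complexity (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015), by reduction from Fiorini et al. (2015). Braun et al. (2015) obtained approximate lower bounds from the rectangle lemma of Razborov (1992), and Fawzi and Parrilo (2013) treated semidefinite blocks of fixed size. Our final counting step follows this line of work. The new step is to find subset sum polytopes, up to a small error, in the hull for every $v$ outside the two exceptional cases.

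### 3.2 A Quadratic Form Encoding Subset Sum

Let $\ell\ge n\ge2$, let $a_1,\dots,a_n\le2^\ell$ be positive integers, and let $b$ be an integer with $0\le b\le\sum_ja_j$. Put
$$X=\{x\in\{0,1\}^n\mid a^\top x=b\}.$$
Let $B\ge2n$ be a constant integer multiple of $n$, to be chosen in Section 3.3.

Take the least prime that divides no $a_j$, and let $P$ be its least power exceeding $B+\sum_ja_j$. The product of the $a_j$ has at most $n\ell$ prime factors. Hence the prime is polynomial in $\ell$, and $P=2^{O(\ell)}$.

Set $h_n=a_n$. For $j=n,\dots,2$, set $h_{j-1}=B_jh_j$, choosing the integer $B_j\in[B,B+P)$ so that $h_{j-1}\equiv a_{j-1}\pmod P$. This is possible because $h_j\equiv a_j$ is invertible modulo $P$. Finally set $B_1=B$ and $h_0=B_1h_1$, so that $h_0=2^{O(n\ell)}$. Define
$$\kappa_n=1,\qquad\kappa_{j-1}=\kappa_j(1-1/B_j),\qquad \delta_j=1/h_{j-1},\qquad\omega_j=\kappa_jh_jh_{j-1}\qquad(1\le j\le n),$$
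and put $\delta_{n+1}=1/P$ and $\omega_{n+1}=1$. Then all $\kappa_j$ lie in $[\frac12,1]$, and
$$\delta_j\le1/B,\qquad\omega_j\delta_j^2\le1/B,\qquad1\le\omega_j\le2^{O(n\ell)}\qquad(1\le j\le n+1).\tag{6}$$

For $\xi\in\mathbb R^{n+2}$ write $\xi_*=\xi_{n+2}$, and let
$$Q(\xi)=\kappa_0\xi_*^2+\sum_{j=1}^{n+1}\omega_j\big(\xi_j-(1+\delta_j)\xi_*\big)^2.$$
Define linear forms $e=(e_1,\dots,e_n)$ and $\sigma_0,\dots,\sigma_n$ in $\xi$ by
$$\sigma_0=0,\qquad e_j=\xi_j-\xi_*-\sigma_{j-1}/h_{j-1},\qquad\sigma_j=\sigma_{j-1}+h_je_j.$$
With $\gamma_j=\kappa_jh_j(h_{j-1}-h_j)\in[\frac12,h_0^2]$, put
$$\Pi(\xi)=(\xi_*-\sigma_n)^2+\sum_{j=1}^n\gamma_je_j(e_j-1)+\Big(\xi_{n+1}-\xi_*-\frac{\xi_*-b}{P}\Big)^2.\tag{7}$$
Let $\mathcal G$ be the set of affine functions on $\mathbb R^n$ that are nonnegative on $X$ and have all coefficients, including the constant term, in $[-n,n]$. For $g\in\mathcal G$ let
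$$\Pi_g=\Pi+\tau\,g(e),\qquad\tau=1/(4n^2P^2).$$

**Lemma 3.1.** *The following hold.*

*(i) $\Pi-Q$ is affine.*

*(ii) The map $e$ takes the integer zeros of $\Pi$ bijectively onto $X$. At all other integer points, $\Pi\ge P^{-2}$.*

*(iii) $\Pi_g\ge0$ on $\mathbb Z^{n+2}$ for every $g\in\mathcal G$.*

*(iv) There is an integer $\rho=2^{O(n\ell)}$ such that, for every $g\in\mathcal G$, we have $\Pi_g(0)\le2$ and $\Pi_g(\xi)>3$ for all real $\xi$ with $\|\xi\|_\infty\ge\rho$.*

*Proof.* (i) For $j\le n$ put $y=\xi_*-\sigma_{j-1}$. Then $\xi_j-(1+\delta_j)\xi_*=e_j-y/h_{j-1}$. Comparing coefficients gives
$$\kappa_{j-1}y^2+\omega_j(e_j-y/h_{j-1})^2=\kappa_j(y-h_je_j)^2+\gamma_je_j^2.$$
Since $y-h_je_j=\xi_*-\sigma_j$, applying this for $j=1,\dots,n$ yields
$$Q=(\xi_*-\sigma_n)^2+\sum_{j=1}^n\gamma_je_j^2+(\xi_{n+1}-\xi_*-\xi_*/P)^2.$$

(ii) We have $\sigma_{j-1}=\sum_{i<j}h_ie_i$, and $h_{j-1}$ divides $h_i$ for $i<j$. Hence $\xi\mapsto(e,\xi_{n+1},\xi_*)$ is a bijection of $\mathbb Z^{n+2}$. At an integer point, each term of (7) is zero or at least $P^{-2}$. All terms vanish exactly when
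$$e\in\{0,1\}^n,\qquad\xi_*=\sum_{j=1}^nh_je_j,\qquad\xi_{n+1}=\xi_*+(\xi_*-b)/P.$$
The last number is an integer exactly when $a^\top e\equiv b\pmod P$. As $P>\sum_ja_j$, this means $e\in X$.

(iii) At integer zeros of $\Pi$ the claim follows from (ii). At other integer points, $|e_j|\le1+e_j(e_j-1)$ gives $\|e\|_1\le n+2\Pi$. Since $\Pi\ge P^{-2}$ there,
$$|g(e)|\le n(1+n+2\Pi)\le4n^2P^2\,\Pi.$$

(iv) First, $\Pi_g(0)=b^2/P^2+\tau g(0)\le2$. Next, for real $e$ we have $\gamma_je_j(e_j-1)\ge e_j^2/4-h_0^2$ and $\tau|g(e)|\le1+\|e\|_1$. So if $\Pi_g(\xi)\le3$, then every $e_j$ and both expressions squared in (7) are $O(nh_0)$. Solving for $\xi$ gives $\|\xi\|_\infty=O(n^2h_0^2)$. ∎

### 3.3 Realizing the Form by a Certainty Equivalent

We use $m=n+3$ scenarios. Scenario $n+2$ carries almost all the probability, and its loss is near $t$. The first $n+1$ scenarios produce the tilts $\delta_j$. The last is held at its upper bound and adjusts the coefficient of $\xi_*^2$. Put $\alpha=2^{-n}\tau/3$.

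**Proposition 3.2.** *Let $v$ be admissible and neither linear nor exponential on $[0,1]$, and let $B/n$ be a sufficiently large constant. There are a positive rational probability vector $p$ with entries of $O(n\ell)$ bits, and numbers $\eta=2^{-O(n\ell)}$ and $N_0=2^{O(n\ell)}$, with the following property.*

*For each $N\ge N_0$ there are a grid point $\bar w$ with $\bar w_m=1$ and an affine function $A$ such that, with*
$$w(\xi)=\bar w+(\xi,0)/N,\qquad\Gamma=2N^2/\eta,\qquad F(\xi)=\Gamma M_p(w(\xi))-A(\xi),$$
*we have $w(\xi)\in[0,1]^m$ and $|F(\xi)-\Pi(\xi)|\le\alpha$ for all real $\xi$ with $\|\xi\|_\infty\le\rho$.*

*Proof.* By (4) and (6), for large $B$ and each $j\le n+1$ there is $t_j\in(t,\frac{1+t}2)$ with
$$r(t_j)=(1+\delta_j)r_0,\qquad t_j-t=O(\delta_j).$$
Set $t_m=1$, $J=\{1,\dots,n+1\}\cup\{m\}$ and $w^*=(t_1,\dots,t_{n+1},t,1)$. For $j\in J$ define
$$u_j=\frac{v'(t_j)}{v'(t)},\qquad E_j=\frac{v(t_j)-v(t)}{v'(t)},\qquad\phi_j=\frac{r_0+(1+r_1)E_j}{r_0^2}>0.$$
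The function $rv'$ is locally Lipschitz, with derivative $(1+r')v'$ almost everywhere. By (4), for $j\le n+1$,
$$\beta_j:=\phi_j-\frac{u_jr(t_j)}{r_0^2}=\frac1{r_0^2v'(t)}\int_t^{t_j}\big(r_1-r'(y)\big)v'(y)\,dy=O(\delta_j^2).$$
Put
$$q_j=\frac{\omega_jr(t_j)}{u_j}\quad(j\le n+1),\qquad q_m=\frac1{\phi_m}\Big(\kappa_0-\sum_{j=1}^{n+1}q_j\beta_j\Big).$$
By (6), the last sum is $O(n/B)$. Choose $B/n$ so large that its absolute value is at most $1/4$. Then every $q_j$ is bounded below by a positive constant. Thus $\Lambda=\sum_{j\in J}q_j$ satisfies $n=O(\Lambda)$ and $\Lambda=2^{O(n\ell)}$. Let $G=\sum_{j\in J}q_jE_j=O(\Lambda)$.

Let $\eta$ be a power of $1/2$ with $\eta\Lambda$ small. For $j\in J$ choose an integer multiple $p_j$ of $\eta^2$ with $|p_j-\eta q_j|\le\eta^2$, and put $p_{n+2}=1-\sum_{j\in J}p_j$. At $w^*$ we have $v(M)=v(t)+\eta v'(t)G+O(n\eta^2)$. Using (4) and the local Lipschitz continuity of $v''=v'/r$, we obtain the following, each up to an error $O(\eta^2\Lambda^2)$:
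$$M=t+\eta G,\qquad\frac1{r(M)}=\frac1{r_0}-\frac{\eta Gr_1}{r_0^2},$$
$$\lambda_j=\eta q_ju_j\quad(j\le n+1),\qquad\lambda_{n+2}=1-\eta\Lambda-\frac{\eta G}{r_0}.$$

Substitute these into (5). Up to errors of the same order, the Hessian in the first $n+2$ coordinates has entries
$$\partial_j^2M=\frac{\eta q_ju_j}{r(t_j)}=\eta\omega_j,\qquad\partial_j\partial_{n+2}M=-\frac{\eta q_ju_j}{r_0}=-\eta\omega_j(1+\delta_j)\qquad(j\le n+1),$$
$$\partial_{n+2}^2M=\eta\Big(\frac\Lambda{r_0}+\frac{(1+r_1)G}{r_0^2}\Big)=\eta\sum_{j\in J}q_j\phi_j=\eta\Big(\kappa_0+\sum_{j=1}^{n+1}\omega_j(1+\delta_j)^2\Big),$$
and its other entries are zero. This is $\eta$ times the matrix of $Q$.

Let $\bar w$ be a grid point with $\bar w_m=1$ and $\|\bar w-w^*\|_\infty\le1/N$. If $N/\rho$ is large, then $w(\xi)\in[t/2,1]^m$ for $\|\xi\|_\infty\le\rho$. At these points the Hessian entries differ from their values at $w^*$ by $O(\rho/N)$. Define
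$$A(\xi)=\Gamma\big(M(\bar w)+\nabla M(\bar w)^\top(\xi,0)/N\big)+Q(\xi)-\Pi(\xi),$$
which is affine by Lemma 3.1(i). Taylor's theorem gives
$$|F(\xi)-\Pi(\xi)|=O\Big(m^2\rho^2\Big(\eta\Lambda^2+\frac\rho{\eta N}\Big)\Big).$$
The numbers $\rho$, $\Lambda$ and $1/\alpha$ are all $2^{O(n\ell)}$. Choosing first $\eta$ and then $N_0$ makes the error at most $\alpha$. ∎

Convexity extends this local statement to the whole grid.

**Lemma 3.3.** *For $g\in\mathcal G$, the minimum of $F_g:=F+\tau g(e)$ over integer $\xi$ with $w(\xi)\in[0,1]^m$ is within $\alpha$ of $\min_{\mathbb Z^{n+2}}\Pi_g$.*

*Proof.* On the cube $\|\xi\|_\infty\le\rho$ we have $|F_g-\Pi_g|\le\alpha$. By Lemma 3.1(iv), $F_g>F_g(0)$ on the boundary of this cube. Since $F_g$ is convex, the same holds at all points of its domain outside the cube. So both minima are attained in the cube. ∎

### 3.4 Formulation Size and Complexity

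The next lemma is proved in the appendix. We write $[k]=\{1,\dots,k\}$.

**Lemma 3.4.** *Let $k\equiv3\pmod4$ be sufficiently large. Suppose that a set $R'$ contains points $z_S$, and that affine functions $J_T$ are nonnegative on $R'$ and satisfy*
$$0\le J_T(z_S)-(1-|S\cap T|)^2\le2^{-k}\qquad(S,T\subseteq[k]).$$
*Then every $d$-formulation of $R'$ has size at least $c\,2^{ck/d}/(dk^2)$, where $c>0$ is an absolute constant.*

**Theorem 3.5.** *Let $v$ be admissible and neither linear nor exponential on $[0,1]$. There are constants $c,C>0$ such that for every $m\ge C$ some positive rational probability vector $p$, with entries of at most $Cm^2$ bits, has the following property. If*
$$N\ge2^{Cm^2}\qquad\text{and}\qquad0\le\varepsilon\le2^{-Cm^2}N^{-2},$$
*then for every $d\ge1$, every $d$-formulation of an $\varepsilon$-approximation of $\mathcal H(p,N)$ has size at least*
$$\frac c{dm}\,2^{c\sqrt m/d}.$$

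*Proof.* Put $n=m-3$, and let $k$ be the largest integer with $k\equiv3\pmod4$ and $k^2\le n$. On binary variables $x_{ij}$, $i,j\in[k]$, impose
$$x_{ii}+x_{jj}+2x_{ij}+x_{ji}=3\qquad(i<j).$$
For each $S\subseteq[k]$ there is exactly one solution $x^S$ whose diagonal is the indicator of $S$. It satisfies $x_{ij}=1-x_{ii}x_{jj}$ for $i<j$.

Each left-hand side is at most $5$. Adding the equations with multipliers $1,6,6^2,\dots$ therefore gives one equivalent equation $a^\top x=b$. Pad it to $n$ variables using coefficients $b+1$, which forces the new variables to zero. This is an instance of Section 3.2 with $\ell=2n$. For $T\subseteq[k]$ the function
$$g_T(x)=1-\sum_{i\in T}x_{ii}+2\sum_{i,j\in T,\ i<j}(1-x_{ij})$$
satisfies $g_T(x^S)=(1-|S\cap T|)^2$ and belongs to $\mathcal G$.

Take $p$ from Proposition 3.2. For large $C$, our assumptions give $N\ge N_0$ and $\Gamma\varepsilon\le\alpha$. Let $R$ be an $\varepsilon$-approximation, and put $R'=R\cap\{w_m=1\}$. This adds only an equation to a formulation of $R$. On the hyperplane $w_m=1$ write $w=w(\xi)$ and define
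$$J_T(w_0,w)=g_T(e(\xi))+\big(\Gamma w_0-A(\xi)+2\alpha\big)/\tau.$$

By Lemmas 3.1(iii) and 3.3, $J_T\ge\alpha/\tau$ at the points in (2) that have $w_m=1$. These points generate the face $\mathcal H\cap\{w_m=1\}$. Since $\Gamma\varepsilon\le\alpha$, it follows that $J_T\ge0$ on $R'$.

Let $\xi^S$ be the integer zero of $\Pi$ with $e(\xi^S)=x^S$, and put $z_S=(M_p(w(\xi^S)),w(\xi^S))$. By Lemma 3.1(iv), $\|\xi^S\|_\infty<\rho$. Hence $z_S\in R'$ and $|F(\xi^S)|\le\alpha$, so
$$0\le J_T(z_S)-g_T(x^S)\le3\alpha/\tau=2^{-n}.$$
Lemma 3.4 completes the proof. ∎

In particular, fix $\gamma\in(0,1]$ and take $N=\lceil2^{Cm^2/\gamma}\rceil$. Then accuracy $N^{-2-\gamma}$ needs size $2^{\Omega(\sqrt m)}$ for fixed $d$. This is the optimality of the exponent $2$ mentioned in the introduction.

The same construction gives a hardness result. We call $v$ *polynomial-time computable* if its value at a rational point of $[0,2]$ can be found to $L$ binary digits in time polynomial in $L$ and the length of the point.

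**Theorem 3.6.** *Let $v$ be as in Theorem 3.5, polynomial-time computable, and $C^4$ on $(0,\infty)$. Given $p$, $N$, a rational vector $\mathbf c$ and a rational $\varepsilon>0$, all in binary, it is NP-hard to compute $\min\{w_0-\mathbf c^\top w\mid(w_0,w)\in\mathcal H(p,N)\}$ within $\varepsilon$.*

*Proof.* We reduce from subset sum. Now $r$ is $C^2$, so $t$ in (4) can be taken rational. The first three derivatives of $v$ on $[t/2,1]$ can be computed by difference quotients. The numbers $t_j$ and $M_p(\bar w)$ can be computed by bisection, since $r'$ and $v'$ are bounded below near $t$. Thus $p$, $N$ and $\bar w$ can be constructed in polynomial time, and so can polynomially many digits of the coefficients of $A$.

By Lemmas 3.1(ii) and 3.3, the grid minimum of $F$ is at most $\alpha$ if $X\ne\emptyset$, and at least $P^{-2}-\alpha$ otherwise. Note that $\alpha<P^{-2}/4$. Up to a computable constant, $F/\Gamma$ equals $M_p(w)-\sum_{j<m}\mathbf c_jw_j$ on the hyperplane $w_m=1$, for suitable $\mathbf c_j$. Set $\mathbf c_m=N$. Since $0\le M_p\le1$, some optimal grid point then has $w_m=1$. The two cases are separated by at least $1/(2P^2\Gamma)=2^{-O(n\ell)}$, so rounding $\mathbf c$ to polynomially many digits preserves the distinction. ∎

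## 4 A Compact Formulation for the Exponential Case

### 4.1 Existing Approaches

For linear $v$, the hull is given by (1) and the bounds on $w$. For exponential $v$, put
$$f(z)=\frac1\theta\log\sum_{j=1}^mp_je^{\theta z_j/N}\qquad(z\in\mathbb R^m),$$
so that $f(z)=M_p(z/N)$ on $[0,N]^m$. This function is submodular and satisfies $f(z+\mathbf 1)=f(z)+1/N$. It is therefore L-convex (Murota, 2003). Its hull has a known description by exponentially many inequalities, which can be separated in polynomial time (Yu and Küçükyavuz, 2025).

Efficient separation does not imply a small formulation. Approximating the continuous set does not suffice either, because $\varepsilon$ may be far below $N^{-2}$. We approximately factor the slack matrix of the known inequalities, following Yannakakis (1991). The identity in Lemma 4.1 was suggested by the token passing argument of Alaei et al. (2012) in auction design.

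### 4.2 A Slack Identity

Write $\Delta_i$ for the unit forward difference in coordinate $i$. Let $\pi=(y,\prec)$ consist of a point $y\in\{-N,\dots,-1\}^m$ and a linear order on $[m]$. Form a chain by starting at $y$ and raising the coordinates one at a time, cyclically in the order $\prec$. Step $(i,a)$, for $a\ge0$, raises coordinate $i$ and starts from
$$c^{i,a}=y+a\mathbf 1+\mathbf 1_{\{l\,:\,l\prec i\}}.$$
The increment $\Delta_if(c^{i,a})$ does not depend on $a$. Hence the affine function
$$A_\pi(z)=f(y)+\sum_i\Delta_if(c^{i,0})\,(z_i-y_i)$$
agrees with $f$ along the chain. Define the slack matrix by $S(z,\pi)=f(z)-A_\pi(z)$ for $z\in\{0,\dots,N\}^m$.

Put $\nu=z-y$. For $i<j$, let $o=1$ if $i\prec j$ and $o=0$ otherwise. Step $(i,a)$ precedes step $(j,b)$ exactly when $a<b+o$. Define
$$D_{ij}(a,b)=-\Delta_i\Delta_jf\big(c^{i,a}_{<j},\ y_j+b,\ z_{>j}\big)\ge0,$$
$$\mathcal T_{ij}=\{(a,b)\in\mathbb Z^2\mid\nu_i\le a<b+o<\nu_j+o\ \text{ or }\ \nu_j+o\le b+o\le a<\nu_i\}.$$
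The set $\mathcal T_{ij}$ lies in $[0,2N]^2$. With $g=\nu_j+o-\nu_i$, it has $\binom g2=g(g-1)/2$ elements, whatever the sign of $g$.

**Lemma 4.1.** $\displaystyle S(z,\pi)=\sum_{i<j}\ \sum_{(a,b)\in\mathcal T_{ij}}D_{ij}(a,b).$

*Proof.* All indices $a,b$ below are nonnegative. Put
$$I_j=f(y_{\le j},z_{>j})+\sum_{i\le j}\sum_{a<\nu_i}\Delta_if(c^{i,a}_{\le j},z_{>j}).$$
Then $I_0=f(z)$ and $I_m=A_\pi(z)$. Suppressing the argument $z_{>j}$,
$$\begin{aligned}I_{j-1}-I_j={}&\sum_{b<\nu_j}\big[\Delta_jf(y_{<j},y_j+b)-\Delta_jf(c^{j,b}_{<j},y_j+b)\big]\\&+\sum_{i<j}\sum_{a<\nu_i}\big[\Delta_if(c^{i,a}_{<j},z_j)-\Delta_if(c^{i,a}_{<j},c^{i,a}_j)\big].\end{aligned}$$
Telescope the first bracket along the chain. Telescope the second along coordinate $j$, using $c^{i,a}_j=y_j+a+1-o$. The coefficient of $D_{ij}(a,b)$ becomes
$$\mathbf 1_{b<\nu_j}\mathbf 1_{a<b+o}+\mathbf 1_{a<\nu_i}\big(\mathbf 1_{a\ge b+o}-\mathbf 1_{b<\nu_j}\big),$$
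which is the indicator of $\mathcal T_{ij}$. Now sum over $j$. ∎

In particular $S\ge0$. Moreover, every point of $[0,N]^m$ is a convex combination of points of $\{0,\dots,N\}^m$ lying on one chain. To see this, let $y+N\mathbf 1$ be the lower corner of a unit grid cube containing the point, and order the coordinates by decreasing offset from that corner. This recovers the known description
$$\mathcal H=\{(w_0,w)\mid w\in[0,1]^m,\ w_0\ge A_\pi(Nw)\text{ for all }\pi\}.\tag{8}$$

### 4.3 Factorization and the Formulation

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. It is subadditive, and submultiplicative under entrywise products.

**Lemma 4.2.** *There is a constant $\varrho\in(0,1)$ such that, for every integer $K$ above a constant, $S$ is entrywise within $O(\varrho^K)$ of a matrix of nonnegative rank $O(m^2(K^5+K^3\log2N))$.*

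*Proof.* Fix $i<j$. The coordinates $z_{>j}$ enter $D_{ij}$ only through the number $\chi\in[0,1]$ defined by
$$\sum_{l>j}p_le^{\theta z_l/N}=e^{\theta\chi}\sum_{l>j}p_l.$$
If $j=m$, put $\chi=0$. Integrating the mixed derivative of $f$ over a unit square gives
$$D_{ij}(a,b)=p_ip_jN^{-2}\,\Phi(\chi,a/N,b/N).$$
The function $\Phi$ depends on $\pi$ but not on $z$. It is an average of functions
$$\theta e^{\theta(u_i+u_j)}\Big(\sum_lp_le^{\theta u_l}\Big)^{-2},$$
in which each $u_l$ is one of the three arguments plus a constant in $[-1,0]$.

So $\Phi$ is bounded below on $[0,2]^3$ by a positive constant. It is also holomorphic and $O(1)$ when all arguments have real part in $(-3,3)$ and imaginary part in $(-1/\theta,1/\theta)$, since the sum then has real part at least $e^{-4\theta}\cos1$. Truncating its Chebyshev series gives real polynomials $\Phi_k$, of degree at most $k$ in each variable, with
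$$|\Phi-\Phi_k|=O(\varrho^k)\quad\text{on }[0,2]^3.$$
All constants here depend only on $\theta$. Replacing $\Phi$ by $\Phi_K$ for all pairs changes $S$ by $O(\varrho^K)$, because $|\mathcal T_{ij}|=O(N^2)$ and $\sum_{i<j}p_ip_j\le1$.

Use the convention $\sum_{A\le a<A'}=-\sum_{A'\le a<A}$ when $A'<A$. Summation over $\mathcal T_{ij}$ is then $\sum_{\nu_i\le b+o<\nu_j+o}\sum_{\nu_i\le a<b+o}$ for either sign of $g$. It turns a polynomial in $(a,b)$ into a polynomial in $(\nu_i,\nu_j)$ of degree at most two higher, which vanishes on the lines $g=0$ and $g=1$. Therefore
$$\sum_{(a,b)\in\mathcal T_{ij}}\Phi_k(\chi,a/N,b/N)=\binom g2\,W_k(\chi,z_i/N,z_j/N),\tag{9}$$
where $W_k$ is a polynomial of degree at most $3k$ whose coefficients do not depend on $z$.

Let $\Omega\subset[0,1]^3$ be the set of arguments with $\chi\in[0,1]$, integer $z_i,z_j$, and $g\notin\{0,1\}$. On $\Omega$, the value of $W_k$ is an average of values of $\Phi_k$. Setting $W_{-1}=0$, we obtain, for a constant $c_0>0$,
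$$|W_k-W_{k-1}|=O(\varrho^k)\quad(0\le k\le K),\qquad W_K\ge c_0\qquad\text{on }\Omega.\tag{10}$$

Suppose first that $N\ge C_1K^2$ for a large constant $C_1$. Every point of $[0,1]^3$ is within $\ell_1$-distance $3/N$ of $\Omega$. By Markov's inequality, a polynomial $U$ of degree at most $3K$ has partial derivatives bounded by $18K^2\|U\|$, where $\|U\|$ is its maximum modulus on the cube. Each value of $U$ is thus within $54\|U\|/C_1$ of a value on $\Omega$. It follows that $\|U\|\le2\sup_\Omega|U|$, and then that (10) holds on the whole cube with adjusted constants.

By Lemma A.1, the matrix given by $W_K$ has nonnegative rank $O(K^3)$. By Lemma A.2, the matrix $\binom g2$ has nonnegative rank $O(\log2N)$. So (9), for $k=K$, has nonnegative rank $O(K^3\log2N)$.

If $N<C_1K^2$, split the rows into $O(K^4)$ classes according to $(z_i,z_j)$. Within a class, each column of (9) is either zero or a positive multiple of a polynomial in $\chi$ satisfying (10) on $[0,1]$. Lemma A.1 gives nonnegative rank $O(K)$ per class, and $O(K^5)$ in total.

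Summing over the pairs $i<j$ completes the proof. ∎

The passage from an approximate factorization to a formulation uses the maximum-volume argument of Rothvoss (2013).

**Theorem 4.3.** *Let $v$ be linear or exponential on $[0,1]$. For all $m$, $p$, $N$ and $\varepsilon\in(0,1)$, some $\varepsilon$-approximation of $\mathcal H(p,N)$ is the projection of a polyhedron defined by $O(m^2\log^5(2mN/\varepsilon))$ inequalities.*

*Proof.* Only the exponential case remains. Lemma 4.2 gives vectors $U(z),V(\pi)\in\mathbb R^s_+$, with $s=O(m^2(K^5+K^3\log2N))$, such that
$$|S(z,\pi)-V(\pi)^\top U(z)|\le\delta=O(\varrho^K).$$
The affine functions $\psi_\pi(u_0,w,u)=u_0-A_\pi(Nw)-V(\pi)^\top u$ span a space of dimension at most $s+m+2$. Choose a basis $\mathcal B$ among them in which all of them have coordinates in $[-1,1]$. Consider the system
$$w\in[0,1]^m,\qquad u\ge0,\qquad w_0\ge u_0,\qquad|\psi(u_0,w,u)|\le\delta\quad(\psi\in\mathcal B).$$

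For $w=z/N$ and $w_0\ge f(z)$, it is satisfied by $u_0=f(z)$ and $u=U(z)$. So its projection contains $\mathcal H$. Conversely, every solution satisfies $w_0\ge A_\pi(Nw)-(s+m+2)\delta$ for all $\pi$. Taking $K$ to be a sufficiently large multiple of $\log(2mN/\varepsilon)$ makes $(s+m+2)\delta\le\varepsilon$. The claim follows from (8). ∎

Theorems 3.5 and 4.3 together give the dichotomy.

**Corollary 4.4.** *Fix an admissible $v$ and an integer $d\ge1$. The hulls $\mathcal H(p,N)$ have $\varepsilon$-approximations with $d$-formulations of size polynomial in $m$, $\log N$ and $\log(1/\varepsilon)$ if and only if $v$ is linear or exponential on $[0,1]$. The same holds if $p$ is rational and the size may also depend polynomially on its encoding length.*

## 5 Conclusions

Every admissible certainty equivalent constraint has a continuous formulation of linear size in three-dimensional pieces. With general integer losses, a compact high-accuracy description of the hull exists only for linear and exponential deutility. In every other case, no choice of auxiliary variables, linear cuts or bounded-dimensional nonlinear cuts provides one.

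The lower bound uses fine grids and very unequal probabilities. It does not prevent cuts from closing a fixed fraction of the integrality gap, and it does not bound branch-and-bound trees. The upper bound concerns size only: its coefficients are real, and we have not bounded the time needed to find them.

## A Proofs of Auxiliary Results

*Proof of Lemma 3.4.* We use the main lemma of Razborov (1992). There are constants $c_1,c_2\in(0,1)$ with the following property. For all large $k\equiv3\pmod4$ there are probability distributions $\mu_0,\mu_1$ on pairs of subsets of $[k]$, with $\mu_i$ supported on pairs having $|S\cap T|=i$, such that every product set $\mathcal R$ satisfies
$$\mu_1(\mathcal R)\ge c_1\mu_0(\mathcal R)-2^{-c_2k}.\tag{11}$$
We write $\mathbb E_0,\mathbb E_1$ for the corresponding expectations.

Take a formulation (3) of $R'$; necessarily $s\ge1$. Lift each $z_S$ to a solution $\hat z_S$. Replace $\mathcal K_i$ by the polytope $\operatorname{conv}\{L_i(\hat z_S)\mid S\subseteq[k]\}$, which it contains. The new solution set is a nonempty polyhedron on which $J_T\ge0$. By Farkas' lemma, $J_T$ equals, modulo the equations, a sum over $i$ of affine functions of $L_i$, each nonnegative on its polytope. Hence the matrix $Z(S,T)=J_T(z_S)$ is a sum of nonnegative matrices $Z_1,\dots,Z_s$ of rank at most $d+1$. All their entries are at most $k^2$.

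Fix $i$, and put $q=\lfloor2^{c_2k/(d+2)}\rfloor$. Choose at most $d+1$ columns of $Z_i$ that express all others with coefficients in $[-1,1]$. Divide $[0,k^2]$ into $q$ equal intervals, and group the rows by the intervals containing their entries in these columns. There are at most $q^{d+1}$ groups. Within a group, the entries of any column differ by at most $(d+1)k^2/q$.

Replace each entry by the minimum over its group in its column. Every superlevel set of the resulting matrix is a disjoint union of at most $q^{d+1}$ product sets. Integrating (11) over the levels gives
$$\mathbb E_1Z_i\ge c_1\mathbb E_0Z_i-\frac{(d+1)k^2}q-k^2q^{d+1}2^{-c_2k}\ge c_1\mathbb E_0Z_i-\frac{(d+2)k^2}q.$$
Sum over $i$, and use $\mathbb E_1Z\le2^{-k}\le c_1/2$ and $\mathbb E_0Z\ge1$. This gives $s\ge c_1q/(2(d+2)k^2)$. ∎

**Lemma A.1.** *Fix $c_0,C_0>0$, $\varrho\in(0,1)$ and $q\in\{1,3\}$. For each $K\ge1$ there are $O(K^q)$ nonnegative functions on $[0,1]^q$ whose nonnegative combinations include every polynomial $W=\sum_{k=0}^KU_k$ such that $W\ge c_0$, $\deg U_k\le3k$ and $\|U_k\|\le C_0\varrho^k$ on the cube. The implied constant depends only on $c_0,C_0,\varrho$.*

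*Proof.* Let $T_k$ be the Chebyshev polynomial of degree $k$. The Markov brothers' inequality (see Rivlin, 1990) states that a univariate polynomial $U$ of degree at most $k$ satisfies $\|U^{(l)}\|\le2^lT_k^{(l)}(1)\|U\|$ on $[0,1]$. Apply it in each variable. For $h>0$ and $x\in[0,1]^q$, summing over multi-indices $\beta$ gives
$$\sum_{\beta\ne0}\frac{|\partial^\beta W(x)|}{\beta!}h^{|\beta|}\le C_0\sum_{k\ge0}\varrho^k\big(T_{3k}(1+2h)^q-1\big).$$
Since $T_{3k}(1+2h)\le e^{6k\sqrt h}$, the right-hand side tends to zero with $h$, by dominated convergence. Fix $h$, with $1/h$ an integer, for which it is at most $c_0$.

Partition $[0,1]^q$ into cubes of side $h$. On the cube with lower corner $x$,
$$W(x+hu)=W(x)+\sum_{\beta\ne0}b_\beta u^\beta,\qquad u\in[0,1]^q,\qquad\sum_{\beta\ne0}|b_\beta|\le W(x).$$
So $W$ is there a nonnegative combination of $1$, $u^\beta$ and $1-u^\beta$ with $|\beta|\le3K$. Multiplying these functions by the indicators of the parts gives the required family. ∎

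The last lemma uses the folding idea of Ben-Tal and Nemirovski (2001), as applied to distance matrices by Hrubeš (2012).

**Lemma A.2.** *The matrix $\binom g2$ in (9) has nonnegative rank $O(\log2N)$.*

*Proof.* We have $2\binom g2=(X-Y)^2-\frac14$, where
$$X=z_j-z_i+N,\qquad Y=y_j-y_i-o+N+\tfrac12.$$
Here $X\in\mathbb Z$ depends only on the row, $Y\in\mathbb Z+\frac12$ depends only on the column, and both lie in $[0,2N]$. If both lie in $[0,2^{l+1}]$ with $l\ge0$, put $X'=X-2^l$ and $Y'=Y-2^l$. Then
$$(X-Y)^2=(|X'|-|Y'|)^2+4[X']_+[-Y']_++4[-X']_+[Y']_+.$$
This splits off two nonnegative rank-one terms and leaves a square of the same kind on $[0,2^l]$. After $\lceil\log_22N\rceil$ steps we have $X\in\{0,1\}$ and $Y=\frac12$, and the remaining square cancels the term $-\frac14$. ∎
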